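# Global Nearest-Point Following of Simple Closed Paths by Underactuated Marine Vessels in the Presence of Ocean Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidance based on the nearest point of a path is usually treated as a local method, because outside a tube that point can jump and its update law can be singular. This article proves global convergence of nearest-point line-of-sight guidance on smooth simple closed paths. The vessel has yaw inertia and unactuated sway, its desired surge speed is constant, and the current is constant, unknown and slower than that speed. We assume a curvature bound, a regularity condition on the hull, a look-ahead distance below the tube radius, and an explicit lower bound on the course gain. The curvature feedforward is faded out before it becomes singular, and the course error is wrapped with a small hysteresis. If the yaw-rate loop is fast enough and the nearest point is updated often enough, the errors converge exponentially from every initial state and the sway stays bounded. These last two thresholds are not explicit. The main step is a theorem on steering towards an arbitrary compact connected subset of the plane.

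## 1 Introduction

This work concerns path following in which the error is the distance to the nearest point of the path. The formulation is due to Samson [2] and Micaelli and Samson [3], and was brought to marine vessels in [4]. Maghenem, Belleter, Paliotta and Pettersen [1] combine it with line-of-sight (LOS) guidance and a current observer, and analyse the sway dynamics. Their result requires the vessel to remain in a tube around the path. For other initial states they suggest a separate approach phase. Recent nearest-point designs such as [5] also work in a neighbourhood of the path.

Global results have been obtained by other formulations. In [6] the reference point is a virtual target with its own dynamics. This idea yields global stability for vessels in currents [7], but the error is then no longer the distance to the path. Smooth static feedbacks are given in [8] for unicycles and strictly convex curves, and in [9] for vessels and Jordan curves. For first-order kinematics, the nearest-point vector field of [10] leads either to the curve or to a singular set, and [11] smooths the field to remove its discontinuities.

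The obstacle is the *medial axis*, the set of points with several nearest points. The reference course jumps there. A vessel with yaw inertia could weave along this set under alternating commands, and its distance to the path need not decrease meanwhile.

This paper shows that such a motion cannot last.

- Theorem 1 concerns any compact connected planar set. A vehicle that steers, with gain $k$ per unit length, at points within $\Delta$ of a nearest point comes within any prescribed distance $D>\Delta+2/k$ of the set. Sufficiently small lags and errors are allowed, and a small hysteresis is used when the aim point is astern. No dwell time is imposed on the nearest point.
- Theorem 2 deduces global convergence for the vessel model of [1] on simple closed paths, under Assumptions 1–4, the gain conditions (6), a fast yaw-rate loop and frequent updates of the nearest point.

To our knowledge this is the first global result for nearest-point guidance with yaw dynamics on such paths. The surge controller and observer are those of [1]. The yaw controller differs: it acts on the course over ground, fades out the feedforward, and wraps the course error.

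Several tools are classical. These are the semiconcavity of the distance $d$ [12], the superharmonicity of $\log d$, and Erdős's rectifiability argument for the medial axis [13]. Semiconcavity is familiar in discontinuous stabilisation [14], and the hysteresis follows the idea of [15]. The link between the topology of a domain and that of its medial axis [16] motivated the argument but is not used in it.

Sections 2–4 give the model, the problem and the controller. Section 5 contains the analysis, Section 6 examples, and Section 7 conclusions.

## 2 Vessel Model

We identify the plane with $\mathbb C$, write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$, and let $[\alpha]\in(-\pi,\pi]$ denote the principal value of an angle. With position $p$ and current $V$, the model of [1] is

$$
\begin{aligned}
\dot p&=e^{i\psi}(u_r+iv_r)+V, & \dot\psi&=r,\\
\dot u_r&=F_{u_r}(v_r,r)-\tfrac{d_{11}}{m_{11}}u_r+\tau_u, & \dot r&=F_r(u_r,v_r,r)+\tau_r,\\
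\dot v_r&=X(u_r)r+Y(u_r)v_r .
\end{aligned}\tag{1}
$$

Here $F_{u_r}$ and $F_r$ are known polynomials, and $X,Y$ are known affine functions with slopes $a_x,a_y$. The state is measured. The desired surge speed $u_d$ is constant, and we put $X_d=X(u_d)$, $Y_d=Y(u_d)$.

**Assumption 1.** The current is constant and $|V|\le V_{\max}<u_d$.

**Assumption 2.** $Y_d<0$.

**Assumption 3.** $4(u_d-V_{\max})(u_d+X_d)>V_{\max}^2$.

*Remark 1.* Assumption 3 makes the course rate increase with the yaw rate. It replaces Condition 2 of [1] by a condition on the data.

## 3 Problem definition

Let $P$ be a smooth simple closed curve with arc-length parametrisation $p_P(\theta)$, tangent angle $\gamma(\theta)$ and curvature $\kappa(\theta)$. We keep the curvature bound of [1].

**Assumption 4.** $|X_d|\,\kappa_{\max}<|Y_d|$, where $\kappa_{\max}=\max|\kappa|$.

Let $d(z)$ be the distance from $z$ to $P$, and $\Pi(z)$ the set of nearest points. The goal is that, from every initial state, $d(p)\to0$ and $u_r\to u_d$ while the vessel advances along $P$ with bounded velocities.

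### 3.1 Nearest-point parametrisation

The *reach* $\rho>0$ is the largest number such that the nearest point is unique in the tube $\{d<\rho\}$. It satisfies $\rho\le1/\kappa_{\max}$ [17]. In the tube,
$$p=p_P(\theta)+iy\,e^{i\gamma(\theta)},\qquad |y|=d(p),$$
and $\theta,y$ are smooth functions of $p$.

Fix $R\ge\rho$ with $P\subset\{|z|\le R\}$. Choose $\rho_1\in[\rho/4,\rho)$ and put
$$g=\rho-\rho_1,\qquad \rho_2=\rho_1+g/3,\qquad \rho_3=\rho_1+2g/3 .$$

Let $0<\epsilon\le g/9$. The path variable is *updated* at $t=0$, and again whenever the vessel is at distance $\epsilon$ from the position of the last update. An update selects any nearest point. If $d(p)\le\rho-2\epsilon$ at that instant, $\theta$ follows the unique nearest point until the next update. Otherwise $\theta$ is held. In particular, the projection is exact whenever $d(p)\le\rho_3$.

The step $\epsilon$ ensures that solutions exist in the ordinary sense. No gain below depends on it, so it may be arbitrarily small.

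## 4 Controller, Observer, and Guidance

### 4.1 Surge velocity control

With $\tilde u=u_r-u_d$ and $k_u>0$, take
$$\tau_u=-F_{u_r}+\tfrac{d_{11}}{m_{11}}u_d-k_u\tilde u .$$

### 4.2 Ocean current estimator

We use the observer of [18], with $\tilde p=p-\hat p$ and $k_1,k_2>0$:
$$\dot{\hat p}=e^{i\psi}(u_r+iv_r)+\hat V+k_1\tilde p,\qquad \dot{\hat V}=k_2\tilde p .$$
The vector $\zeta=(\tilde u,\tilde p,V-\hat V)$ obeys an autonomous, exponentially stable linear system.

Choose $V_1\in(V_{\max},u_d)$ such that Assumption 3 still holds with $V_1$ in place of $V_{\max}$. Let $V_s$ be a smooth function of $\hat V$ with bounded derivative, such that $|V_s|\le V_1$, and $V_s=\hat V$ when $|\hat V|\le V_{\max}$. Then $|V-V_s|+|\dot V_s|\le C|\zeta|$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 4.3 Guidance

Define the estimated ground velocity $w$, speed $U$ and course $\chi$ by
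$$w=e^{i\psi}(u_d+iv_r)+V_s=Ue^{i\chi},\qquad w_1+iw_2=e^{-i\psi}w .$$
Then $U\ge w_1\ge U_0:=u_d-V_1>0$ and $\big|U-|v_r|\big|\le u_d+V_1$. Put
$$C_r=\frac{w_1(u_d+X_d)+w_2v_r}{U^2},\qquad K=\frac{C_r\,r}{U}+\frac{w_1Y_dv_r}{U^3}.$$
The numerator of $C_r$ is at least $U_0(u_d+X_d)-V_1|v_r|+v_r^2$, which is positive by the choice of $V_1$. Hence $C_r$ lies between two positive constants, and
$$|r|\le CU(1+|K|).\tag{2}$$
Computing $\dot\chi=\operatorname{Im}(\bar w\dot w)/U^2$ gives
$$\dot\chi=UK+\frac{w_1\tilde u\,(a_xr+a_yv_r)+\operatorname{Im}(\bar w\dot V_s)}{U^2}.\tag{3}$$
Thus $K$ is the curvature of the vessel's track when $\zeta=0$.

The same LOS law is used in the whole plane:
$$\chi_d=\arg\big(p_P(\theta)+\Delta e^{i\gamma(\theta)}-p\big).\tag{4}$$
Where the projection is exact, $\chi_d=\gamma-\arctan(y/\Delta)$.

The course error $\tilde\chi$ is a real representative of $\chi-\chi_d$. It starts at the principal value and varies continuously between updates. At an update it takes a representative nearest to its previous value. Whenever $|\tilde\chi|\ge\pi+h$, it is *shifted* by $2\pi$ to reduce its modulus.

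Let $\sigma:\mathbb R\to[0,1]$ be smooth, with $\sigma(y)=1$ for $|y|\le\rho_1$ and $\sigma(y)=0$ for $|y|\ge\rho_2$. In the tube define
$$f_0=\frac{\kappa\cos(\chi-\gamma)}{1-\kappa y}-\frac{\Delta\sin(\chi-\gamma)}{\Delta^2+y^2},\qquad f=\sigma(y)f_0 .$$
The term $f_0$ is the derivative of $\chi_d$ in the direction $e^{i\chi}$. Extended by zero, $f(p,\chi)$ is smooth and has bounded derivatives.

With $\tilde K=K-f$, choose $\tau_r$ so that
$$\dot K=U\Big(D_pf[e^{i\chi}]+K\,\partial_\chi f-\lambda(\tilde K+k\tilde\chi)\Big).\tag{5}$$
This determines $\tau_r$ from known signals, since $K$ is a function of $(\psi,v_r,r,\hat V)$ and $\partial K/\partial r=C_r/U>0$. For $d(p)\ge\rho_2$, (5) is a proportional-derivative course autopilot.

The parameters satisfy
$$0<\Delta\le\rho_1,\qquad k\ge\frac{12}{g},\qquad 0<h\le\frac{g}{60R},\qquad\lambda>0.\tag{6}$$

## 5 Closed-Loop Analysis

By (1)–(5),
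$$
\dot p=Ue^{i\chi}+G_1,\qquad
\dot\chi=U(f+\tilde K)+G_2,\qquad
\dot{\tilde K}=-\lambda U(\tilde K+k\tilde\chi)+G_3 .\tag{7}
$$
Here and below, $|G_j|\le C|\zeta|(1+|\tilde K|)$ with $C$ independent of the state.

We first show that solutions exist, then that they reach the tube, and finally that they converge in it. The lemmas are proved in the Appendix.

**Lemma 1 (Forward completeness).** *Under Assumptions 1–3 and (6), solutions exist for all $t\ge0$, with finitely many updates and shifts in bounded time. Solutions from a bounded set of initial states are uniformly bounded on bounded time intervals. For each $\zeta_0>0$ there is a common time after which they satisfy $|\tilde K|\le5k$ and $|\zeta|\le\zeta_0$.*

### 5.1 Reaching the tube

In this subsection $P$ is any nonempty compact subset of $\{|z|\le R\}$, and a prime denotes $d/ds$. Fix constants with
$$0\le\Delta<D\le R,\qquad k(D-\Delta)>2,\qquad 0<h\le\frac{D-\Delta}{20R}.\tag{8}$$
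In particular, $kR>2$ and $h\le1/20$.

An *$\eta$-pursuit* of $P$ on $[0,S]$ consists of Lipschitz functions $p,\xi$ and a piecewise continuous, right-continuous function $\tilde\chi$, such that $d(p)\ge D$ throughout and the following hold.

- **(P1)** $|p'-e^{i\xi}|\le\eta$ and $|\xi'+k\tilde\chi|\le k\eta$ almost everywhere.
- **(P2)** For each $s$ there are a point $z$, a point $q\in\Pi(z)$ and an aim point $a$ with $|z-p|\le\eta R$, $|a-q|\le\Delta$ and $|[\xi-\arg(a-p)-\tilde\chi]|\le\eta$.
- **(P3)** $|\tilde\chi|\le\pi+h$, and every jump of $\tilde\chi$ of size greater than $\pi$ ends in $[-\pi+h,\pi-h]$.

Let $A=|[\xi-\arg(-p)]|$ be the angle between the course and the direction to the origin.

**Lemma 2 (Return from far away).** *Let $\eta\le h/10$. An $\eta$-pursuit with $|p|\ge8R$ on $[0,S]$ satisfies $S\le2|p(0)|+\ell_1$, where $\ell_1$ depends only on $R$ and $h$. If also $|p(0)|\ge15R$ and $|p(S)|=8R$, then $A(S)\le\pi/6$.*

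The reason is that, seen from far away, all aim points lie in nearly the same direction.

Call a function $x$ *upper Lipschitz* if $x(s)-Cs$ is nonincreasing for some $C$. Such a function has no upward jumps, and $x(s_2)-x(s_1)\le\int_{s_1}^{s_2}x'$ for $s_1<s_2$.

**Lemma 3 (Bearing of the nearest point).** *Let $p'=e^{i\xi}$ with $\xi$ Lipschitz, put $K=\xi'$, and suppose $d=d(p)\ge D$. Define*
$$\delta_q=[\xi-\arg(q-p)],\qquad b=\min_{q\in\Pi(p)}|\delta_q| .$$
*Then $b$ is upper Lipschitz. For almost every $s$ we have $d'=-\cos b$, every $q\in\Pi(p)$ has $|\delta_q|=b$, and, if $0<b<\pi$,*
$$b'\le\frac{\sin b}{d}+K\operatorname{sgn}\delta_q\qquad\text{for every }q\in\Pi(p).\tag{9}$$

So a jump of the nearest point can only bring it closer to dead ahead. The proof compares $d(p)$ with $|p-q|$ to second order.

**Lemma 4 (Flux and length).**

*(a) Let $\Omega$ be a bounded domain whose closure misses $P$. Suppose its boundary consists of one or two disjoint Jordan curves, each made of finitely many regular $C^{1,1}$ arcs. Let $N$ be the inner unit normal. Then*
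$$\int_{\partial\Omega}\partial_N\log d\ \ge0,\qquad\text{where}\quad\partial_N\log d(z)=\min_{q\in\Pi(z)}\frac{\langle z-q,N\rangle}{d(z)^2}.$$

*(b) For $c>0$, the points of a bounded set that have two nearest points at least $2c$ apart form a set of finite length (one-dimensional Hausdorff measure).*

Part (a) expresses the superharmonicity of $\log d$. It will show that, on a closed loop, motion along the medial axis is outweighed by motion off it.

**Theorem 1.** *Under (8) there are $\eta>0$ and $\ell$, depending only on $k,\Delta,D,h,R$, with the following property. For every nonempty compact connected $P\subset\{|z|\le R\}$, every $\eta$-pursuit of $P$ on $[0,S]$ has $S\le2|p(0)|+\ell$.*

*Proof.* By Lemma 2 it suffices to bound $S$ when $|p(0)|\le8R$. If no $\eta$ and $\ell$ do so, there are $(1/m)$-pursuits on $[0,m]$ of connected compact sets $P_m$, all starting in that disc.

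Pass to a subsequence along which $P_m$ converges in the Hausdorff metric to a compact connected set $P$. After normalising $\xi_m(0)$ modulo $2\pi$, we may also assume by Arzelà–Ascoli that $(p_m,\xi_m)\to(p,\xi)$ locally uniformly. The limit is defined on $[0,\infty)$ and satisfies the hypotheses of Lemma 3. We show that it cannot exist.

Put $\omega=\sin b/d$ and $\Delta_1=\Delta+16Rh<D$. Fix $D_1\in(\Delta_1,D)$ with $k(D_1-\Delta)\ge2$.

*Step 1: steering in the limit.* Consider a time at which $\xi$ is differentiable, the conclusions of Lemma 3 hold, and
$$d\le16R,\qquad d\sin b>\Delta_1 .\tag{10}$$
There is either one nearest point, or there are two, with $\delta_q=\pm b$.

Suppose there is only one, $q$. Put $b_0=\arcsin(\Delta/d)$. By (10),
$$\min(b,\pi-b)-b_0\ \ge\ \sin b-\Delta/d\ >\ h .$$
At nearby times and for large $m$, the points selected in (P2) are close to $q$. So $\tilde\chi_m$ is congruent modulo $2\pi$ to a number within $b_0+o(1)$ of $\delta_q$. That number has modulus below $\pi-h$, and therefore equals $\tilde\chi_m$ by (P3). Integrating (P1) and passing to the limit gives
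$$-K\operatorname{sgn}\delta_q\ \ge\ k(b-b_0)\ \ge\ \frac{k(d\sin b-\Delta)}{d}>0 .\tag{11}$$

If there are two nearest points, (9) holds with both signs. In either case,
$$b'\le\omega-|K|\qquad\text{almost everywhere on the set (10).}\tag{12}$$

*Step 2: the bearing stays away from $0$ and $\pi$.* Let $b_*=\arcsin(D_1/d)$. It is Lipschitz, and
$$b_*'=\frac{\tan b_*\cos b}{d},\qquad \cos b_*\ge c_*:=\sqrt{1-D_1^2/D^2}>0 .$$
Where (12) holds, it follows that
$$(b\mp b_*)'\le\frac{\sin(b\mp b_*)}{d\cos b_*}.\tag{13}$$

Suppose $b<b_*$ at some time with $d\le16R$. While $b<b_*$ we have $d'\le-c_*$. If $b-b_*$ is negative and close to zero, then (10) holds, and (13) gives $(b-b_*)'\le0$. Being upper Lipschitz, $b-b_*$ never reaches zero. Thus $d'\le-c_*$ forever, which is impossible. Hence $b\ge b_*$ whenever $d\le16R$.

Call an interval *regular* if on it
$$d\le16R,\qquad b_*\le b<\pi-b_* .$$
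On such an interval $d\sin b\ge D_1$, so (12) holds. By (11), at almost every time with a single nearest point,
$$-K\operatorname{sgn}\delta_q\ge2/d\ge2\omega .\tag{14}$$
Also, (13) gives $(b+b_*)'\le C(\pi-b-b_*)$ there. By Gronwall's inequality, an interval on which $d\le16R$ is regular as soon as $b<\pi-b_*$ at its left endpoint.

*Step 3: no loops.* Let $[s_1,s_2]$ be regular, let $N=ie^{i\xi}$ be the left normal, and put
$$\Phi=\int_{s_1}^{s_2}\partial_N\log d\;ds .$$
Let $J$ be the set of times at which the nearest point is unique and lies on the right, meaning $\delta_q>0$. Since $\partial_N\log d=\min_q\sin\delta_q/d$, the integrand equals $\omega$ on $J$ and $-\omega$ at almost all other times. Write $K^\pm=\max(\pm K,0)$. By (14),
$$\int_{s_1}^{s_2}\omega=2\int_J\omega-\Phi\ \le\ \int_{s_1}^{s_2}K^--\Phi .$$
Together with (12), this yields
$$b(s_2)-b(s_1)\ \le\ -\Phi-\int_{s_1}^{s_2}K^+ .\tag{15}$$

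Suppose $p$ is not injective on some regular interval. Its curvature is bounded, so a shortest closed subarc $p([s_1,s_2])$ within a compact subinterval is a Jordan curve. Because $P$ is connected and misses this curve, one complementary component $\Omega$ misses $P$. After a reflection if necessary, $\Omega$ lies on the left.

- If $\Omega$ is bounded, Lemma 4(a) gives $\Phi\ge0$. The curve has at most one corner, so the theorem of turning tangents gives $\int K\ge\pi$.
- If $\Omega$ is unbounded, apply Lemma 4(a) to its intersection with a large disc. The contribution of the circle tends to $-2\pi$ as the radius grows, so $\Phi\ge2\pi$.

In both cases (15) gives $b(s_2)-b(s_1)\le-\pi$, which contradicts $0<b<\pi$. Thus $p$ is injective on regular intervals.

*Step 4: there is a regular half-line.* Suppose that $|p|>15R$ at some time. Lemma 2, applied to the approximating pursuits, gives a later time $s_1$ with $|p(s_1)|=8R$ and $A(s_1)\le\pi/6$. The curve then enters the open disc $B=\{|z|<8R\}$.

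Assume it returns to $\partial B$, for the first time at $s_2$. Then $A(s_2)\ge\pi/2$. Since $P\subset\{|z|\le R\}$,
$$b(s_1)\le\frac\pi6+\arcsin\frac18\ <\ \frac\pi2-\arcsin\frac18\le b(s_2).\tag{16}$$
By Steps 2 and 3, the interval $[s_1,s_2]$ is regular and its arc is simple. The arc divides $B$ into two domains. One of them misses $P$, and we may assume that it lies on the left. On the circular part of its boundary, $\partial_N\log d<0$. Lemma 4(a) therefore gives $\Phi\ge0$, and (15) contradicts (16). So the curve stays in $B$.

In all cases, $|p|\le15R$ and $d\le16R$ on a half-line. If $b\ge\pi-b_*$ held on all of it, then $d'\ge c_*$ and $d$ would be unbounded. By Step 2 there is a regular half-line.

*Step 5: conclusion.* On that half-line $p$ is injective, bounded and of unit speed. At almost every time with two nearest points, they are $2d\sin b\ge2D_1$ apart. By Lemma 4(b), these times have finite total measure, and on them $b'\le1/D$. At almost all other times, (12) and (14) give
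$$b'\le-\frac1d\le-\frac1{16R}.$$
Hence $b\to-\infty$, a contradiction. ∎

*Remark 2.* Theorem 1 needs no smoothness. It applies to polygonal, open and self-intersecting paths of finite length. It also applies to pure pursuit of the point at arc length $\Delta$ beyond the nearest one. In those cases it asserts only that the distance falls below $D$.

### 5.2 Convergence to the path

We return to the path of Section 3 and put $E=d(p)+|\tilde\chi|+|\tilde K|+|\zeta|$.

**Theorem 2.** *Let $P$ be a smooth simple closed path, and let Assumptions 1–4 and (6) hold. There are $\lambda^*,\epsilon^*>0$, depending only on $\rho,\rho_1,R,\Delta,k,h$, such that for $\lambda\ge\lambda^*$ and $0<\epsilon\le\epsilon^*$ the following hold with some $c>0$, however ties between nearest points are broken.*

1. *For each bounded set of initial states there is $C$ with $E(t)\le Ce^{-ct}$.*
2. *If $E(0)$ is sufficiently small, then $E(t)\le CE(0)e^{-ct}$.*
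3. *Along every solution $v_r,r,\tau_u,\tau_r$ are bounded, and eventually $\dot\theta\ge U_0/2$.*

*Proof.* Take $D=\rho_2$. Since $D-\Delta\ge g/3$, (6) implies (8). Let $\eta\le h/10$ be as in Theorem 1, and put
$$\lambda^*=10k/\eta,\qquad \epsilon^*=\eta R .$$
We use the variable $s$ defined by $ds=U\,dt$. Since $U\ge U_0$, a bounded increase of $s$ takes a bounded time.

*Reaching the tube.* Let $\xi=\chi+\tilde K/\lambda$, with $\chi$ lifted continuously. By (7),
$$\xi'=f-k\tilde\chi+(G_2+G_3/\lambda)/U .$$
After the time given by Lemma 1, $|\xi-\chi|\le\eta/2$. Choose $\zeta_0$ so small that from then on $|G_1|/U\le\eta/2$ and the last term above has modulus at most $k\eta$.

While $d(p)\ge\rho_2$ we have $f=0$, so (P1) holds. The update rule and (4) give (P2), and the rule for $\tilde\chi$ gives (P3). By Theorem 1, $d(p)<\rho_2$ at some later $s_0$. The time needed is uniform over bounded sets of initial states.

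*Staying in the tube.* While $|y|\le\rho_3$ the projection is exact. Between shifts,
$$\tilde\chi'=\tilde K-(1-\sigma)f_0+\frac{G_4}{U},\qquad y'=\sin\Big(\tilde\chi-\arctan\frac y\Delta\Big)+\frac{G_5}{U},\tag{17}$$
with $|G_5|\le|G_1|$. Since $\kappa_{\max}\le1/\rho$ and $g\le3\rho_1$,
$$(1-\sigma)|f_0|\le\frac1{\rho-\rho_3}+\frac1{2\rho_1}\le\frac{9}{2g}\le\frac{3k}{8}.$$

Let $\tilde\xi=\tilde\chi+\tilde K/\lambda$. For $\zeta_0$ small enough,
$$|\tilde\xi|'\le-k|\tilde\xi|+k\left(\tfrac38+\tfrac32\eta\right).$$
Shifts decrease $|\tilde\xi|$, because $\eta<h$. Also $|\tilde\xi(s_0)|\le3.3$. Hence
$$|\tilde\chi|\le3.3\,e^{-k(s-s_0)}+0.4 .$$

For $|y|\ge\rho_1\ge\Delta$ we have $\sin\arctan(|y|/\Delta)\ge1/\sqrt2$. There (17) gives
$$|y|'\le-0.3+3.3\,e^{-k(s-s_0)} .$$
Thus $|y|\le\rho_2+3.3/k<\rho_3$ for all $s\ge s_0$. After a further bounded time, $|y|\le\rho_1$ and $|\tilde\chi|<\pi$ hold permanently.

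*Exponential convergence.* Now $\sigma=1$ and no shifts occur, so
$$
\frac{d}{dt}\begin{pmatrix}\tilde\chi\\ \tilde K\end{pmatrix}
=U\begin{pmatrix}0&1\\-\lambda k&-\lambda\end{pmatrix}\begin{pmatrix}\tilde\chi\\ \tilde K\end{pmatrix}+O(|\zeta|),
\qquad
\frac{d|y|}{dt}\le-\frac{U|y|}{\sqrt{\Delta^2+\rho_1^2}}+U|\tilde\chi|+C|\zeta| .
$$
The matrix is Hurwitz. Let $\|\cdot\|$ be the square root of a quadratic Lyapunov function for it. For large $M$, the function $W=|y|+M\|(\tilde\chi,\tilde K)\|$ satisfies
$$\dot W\le-cU_0W+C|\zeta|$$
almost everywhere. Since $\zeta$ decays exponentially, this proves claim 1. If $E(0)$ is small, the same inequality holds from $t=0$ and keeps the solution in the region where it is valid. This proves claim 2.

*Bounded sway.* Put $\beta=\arg(w_1+iw_2)\in(-\pi/2,\pi/2)$ and $z=v_r+X_d\beta$. Since $\dot\beta=\dot\chi-r$, equations (1)–(3) give
$$\dot z=Y_dv_r+X_dUK+O(U|\zeta|).$$
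Claim 1 implies $|K|\le\kappa_{\max}+o(1)$. Moreover $|z-v_r|\le C$ and $U\le|z|+C$. Therefore
$$\frac{d|z|}{dt}\le-\big(|Y_d|-|X_d|\kappa_{\max}-o(1)\big)|z|+C .$$
By Assumption 4, $v_r$ is bounded. So is $r$, by (2), and so are the inputs. Finally, in the tube,
$$\dot\theta=\frac{U\cos(\chi-\gamma)+O(|\zeta|)}{1-\kappa y},$$
which eventually exceeds $U_0/2$. ∎

## 6 Case Study

The examples here are analytic; no simulations are reported.

**The circle of [1].** That example has $\rho=R=400$ m, $\Delta=40$ m, $u_d=5$ m/s and $V_{\max}\approx1.562$ m/s. Assumption 3 holds if $X_d\ge-4.82$ m/s. With $\rho_1=100$ m, (6) asks for $k\ge0.04\ \mathrm{m^{-1}}$ and $h\le0.0125$ rad. This gain corresponds to a course time constant of about five seconds. For $\lambda\ge\lambda^*$ and $\epsilon\le\epsilon^*$, Theorem 2 covers every starting position. This includes the centre, where every point of the path is nearest.

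**The gain condition has the right order.** Let $P=\{0\}$ and $\Delta=0$. Motion on the circle of radius $2/(\pi k)$, with $|\tilde\chi|=\pi/2$, satisfies (P1)–(P3) exactly. So the constant $2$ in (8) cannot be replaced by one smaller than $2/\pi$.

**Connectedness and boundedness cannot be dropped.** Let $\Delta=0$, and let $P$ consist of two concentric circles whose radii differ by more than $2D$. Move $p$ at unit speed along the middle circle, whose curvature is less than $k/2$. The two nearest points command course rates close to $\pm k\pi/2$. Alternating between them keeps $\xi$ within $\eta$ of the tangent. This gives an endless $\eta$-pursuit for every $\eta>0$. The same construction works between the legs of an infinite hairpin.

**The course error must be wrapped.** Let $P$ be a counterclockwise circle of radius $\rho$. Use the exact projection, omit the shifts, and take $\zeta=0$. Motion on a concentric circle of radius $\varrho$, with
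$$\tilde\chi=\arctan\frac{\rho-\varrho}{\Delta}-2\pi,$$
solves (7) if $f=0$ and $1/\varrho=-k\tilde\chi$. The last equation has a solution with $1/(2\pi k)<\varrho<2/(3\pi k)$, and there $f=0$ by (6). The vessel then circles the centre forever.

## 7 Conclusion

Under Assumptions 1–4 and the stated tuning, nearest-point LOS guidance converges globally on smooth simple closed paths. It needs neither a virtual target nor a separate approach law. The proof rests on two facts: jumps of the nearest point do not increase its bearing angle, and connectedness of the path prevents endless motion along the medial axis.

The thresholds $\lambda^*$ and $\epsilon^*$ do not depend on the hull or the current, but they come from a compactness argument and are not explicit. Look-ahead distances $\Delta\ge\rho$, time-varying desired speeds, and exact convergence on self-intersecting paths are not treated.

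## Appendix

### Proof of Lemma 1

Since $|\tilde\chi|<4$, (7) gives
$$\frac{d|\tilde K|}{dt}\le-\lambda U(|\tilde K|-4k)+C|\zeta|(1+|\tilde K|).$$
As $\zeta$ decays exponentially, $\tilde K$ is bounded by Gronwall's inequality. By (2), $|\dot v_r|\le C(1+|v_r|)$, so no state escapes in finite time. Because $U\ge U_0$, eventually $|\tilde K|\le5k$. All these bounds are uniform over bounded sets of initial states.

Between updates the vessel moves a distance $\epsilon$. Between two shifts with no intervening update, $\tilde\chi$ changes continuously by at least $2h$. Its rate is bounded in bounded time: either $\theta$ follows the projection and $d\le\rho-\epsilon$, or $\theta$ is held and the aim point is at least $\rho_3-\Delta$ away. So updates and shifts do not accumulate. ∎

### Proof of Lemma 2

Let $\nu=\arg(-p)$ and $\vartheta=[\tilde\chi-\xi+\nu]$. Aim points satisfy $|a|\le2R$, so
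$$|\vartheta|\le\arcsin\frac{2R}{|p|}+\eta\le0.26,\qquad |\nu'|\le\frac{1+\eta}{8R}\le0.07k .$$

If $\pi/6\le A\le5\pi/6$, the number $[\xi-\nu]+\vartheta$ has modulus between $0.26$ and $\pi-h$. It therefore equals $\tilde\chi$, and (P1) gives $A'\le-k/6$. The pursuit thus has at most three phases, in this order:

1. $A>5\pi/6$, during which $|p|'\ge1/2$.
2. $\pi/6<A\le5\pi/6$, which lasts at most $4\pi/k<2\pi R$ and changes $|p|$ by less than $7R$.
3. $A\le\pi/6$, during which $|p|'\le-1/2$.

This proves the second assertion.

If the first phase lasts longer than $16R/h$, then for the rest of it $|p|\ge8R/h$ and $|\vartheta|\le h/2$. The function $\hat A=\tilde\chi-\vartheta$ is a representative of $\xi-\nu$, with $|\hat A|<4$. A jump of $\hat A$ is a multiple of $2\pi$, and so forces a jump of $\tilde\chi$ larger than $\pi$. By (P3), $\hat A$ then lands on its principal value, so $|\hat A|$ does not increase. Between jumps, $|\hat A|\ge5\pi/6$ and (P1) give $|\hat A|'\le-k$. The first phase therefore ends within a further $4/k<2R$.

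The first two phases together last at most $\ell_0=16R/h+9R$. The third lasts at most $2(|p(0)|+2\ell_0)$. Take $\ell_1=5\ell_0$. ∎

### Proof of Lemma 3

For $q\in P$ put $d_q(s)=|p(s)-q|$. Then
$$d_q'=-\cos\delta_q,\qquad d_q''=\sin\delta_q\Big(K+\frac{\sin\delta_q}{d_q}\Big)\le M:=\|K\|_\infty+\frac1D .$$
Hence $d(p(s))-Ms^2/2$ is concave, being a minimum of concave functions. The right derivative of $d(p(s))$ is $\min_{q\in\Pi(p)}d_q'=-\cos b$, so $-\cos b$ is upper Lipschitz.

At almost every $s$, both $-\cos b$ and $\xi$ are differentiable. At such a time $d(p)$ and every $d_q$ have second-order expansions. For $q\in\Pi(p(s))$, the difference $d_q-d(p)$ has a minimum at $s$. Thus $d_q'=d'$ and $d''\le d_q''$. The equality gives $|\delta_q|=b$. The inequality, divided by $\sin b$, gives (9).

For small $\tau>0$, the truncation of $b$ to $[\tau,\pi-\tau]$ is a nondecreasing Lipschitz function of $-\cos b$, and so is upper Lipschitz. By (9), its derivative is at most $M$ almost everywhere. Letting $\tau\to0$ shows that $b-Ms$ is nonincreasing. ∎

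### Proof of Lemma 4

(a) Off $P$, the function $\log d=\min_{q\in P}\log|\cdot-q|$ is locally Lipschitz and is a minimum of harmonic functions. It is therefore superharmonic, and its one-sided directional derivatives are given by the stated formula.

Let $\varphi_t=\min(1,\operatorname{dist}(\cdot,\partial\Omega)/t)$ in $\Omega$, and $\varphi_t=0$ elsewhere. This is a nonnegative Lipschitz test function, so
$$\int\langle\nabla\log d,\nabla\varphi_t\rangle\ge0 .$$
Remove from $\partial\Omega$ arcs of total length $\tau$ around the corners. Their $t$-neighbourhood contributes $O(\tau+t)$ to the integral.

Along the remaining arcs, normal coordinates are valid for small $t$. Their Jacobian is $1+O(t)$, and $\nabla\varphi_t=N/t$. These arcs contribute
$$\int\frac{\log d(z+tN)-\log d(z)}{t}\,ds+O(t).$$
Let $t\to0$ using dominated convergence, and then let $\tau\to0$.

(b) Cover $P$ by finitely many discs of radius $c/4$ with centres $a_i$. For $|a_i-a_j|\ge3c/2$, let $M_{ij}$ be the set of points that have a nearest point in each of the two discs. These sets cover the set in question.

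Adding the inequalities that define nearest points gives
$$\langle z-z',q-q'\rangle\ge0\qquad\text{for } q\in\Pi(z),\ q'\in\Pi(z').$$
For $z,z'\in M_{ij}$, apply this with $q,q'$ in the two discs, in both orders. The result is
$$|\langle z-z',a_i-a_j\rangle|\le\tfrac c2|z-z'|\le\tfrac13|a_i-a_j|\,|z-z'| .$$
So $M_{ij}$ lies in a Lipschitz graph over the line orthogonal to $a_i-a_j$, and its bounded subsets have finite length. ∎

## References

1. M. Maghenem, D. J. W. Belleter, C. Paliotta, K. Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: a local approach. arXiv:1704.00573, 2017.
2. C. Samson. Path following and time-varying feedback stabilization of a wheeled mobile robot. *Proc. ICARCV*, 1992.
3. A. Micaelli, C. Samson. Trajectory tracking for unicycle-type and two-steering-wheels mobile robots. INRIA Report 2097, 1993.
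4. P. Encarnação, A. Pascoal, M. Arcak. Path following for marine vehicles in the presence of unknown currents. *Proc. IFAC SYROCO*, 2000.
5. X. Xue, S. Z. Yong. Robust tracking of curvature-constrained paths for uncertain Dubins systems. arXiv:2605.26043, 2026.
6. D. Soetanto, L. Lapierre, A. Pascoal. Adaptive, non-singular path-following control of dynamic wheeled robots. *Proc. IEEE CDC*, 2003.
7. D. J. W. Belleter, M. Maghenem, C. Paliotta, K. Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: a global approach. arXiv:1810.06974, 2018.
8. M. I. El-Hawwary, M. Maggiore. Case studies on passivity-based stabilization of closed sets. *Int. J. Control* 84, 2011.
9. D. J. W. Belleter, C. Paliotta, M. Maggiore, K. Y. Pettersen. Path following for underactuated marine vessels. *Proc. IFAC NOLCOS*, 2016.
10. F. Bartelt, L. C. A. Pimenta, W. Yao, V. M. Gonçalves. Vector fields for path following on Lie groups with application in robot control. arXiv:2602.21450, 2026.
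11. V. M. Gonçalves, P. Wu, A. Rezende, W. Yao. Constructive infinitely differentiable guidance vector fields for robotic control. arXiv:2611.24424, 2026.
12. P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
13. P. Erdős. Some remarks on the measurability of certain sets. *Bull. Amer. Math. Soc.* 51, 1945.
14. F. H. Clarke, Yu. S. Ledyaev, L. Rifford, R. J. Stern. Feedback stabilization and Lyapunov functions. *SIAM J. Control Optim.* 39, 2000.
15. C. G. Mayhew, R. G. Sanfelice, A. R. Teel. Quaternion-based hybrid control for robust global attitude tracking. *IEEE Trans. Automat. Control* 56, 2011.
16. A. Lieutier. Any open bounded subset of $\mathbb R^n$ has the same homotopy type as its medial axis. *Computer-Aided Design* 36, 2004.
17. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
18. A. P. Aguiar, A. M. Pascoal. Dynamic positioning and way-point tracking of underactuated AUVs in the presence of ocean currents. *Int. J. Control* 80, 2007.
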